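# An Exact Solution to the Multi-Resource Blotto Game using Dimension-Free Joint Mixability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous two-player Blotto game in which each player allocates $d$ resources, each with its own hard budget, over $n$ battlefields. Budgets, values and the way resources combine into strength may all be asymmetric and heterogeneous. We prove that the game has an exact Nash equilibrium, with the marginals of the associated Lotto game, as soon as no battlefield is dominant. It suffices that every battlefield have leverage below a universal constant, independent of $n$ and $d$. For Cobb–Douglas technologies this gives the value of the game in closed form. The result rests on a general theorem for coupling random vectors so that their sum is exactly constant, which we prove with recent tools from discrepancy theory. At the price of a factor $\log n$ in the condition, we also turn the Lotto solution into an $\varepsilon$-Nash equilibrium at a cost polynomial in $n$, $d$ and $1/\varepsilon$.

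## 1 Introduction

In the game proposed by Borel in 1921 [6], two players divide one resource among $n$ battlefields, and each battlefield goes to the player who sends more. Many of the contests that it is meant to model involve several resources. A campaign spends money, staff and candidate time. A defender needs equipment and crews, drawn from many depots. Such contests have two features:

1. *Joint production*: the strength of a player on a battlefield depends on the whole bundle that she sends there.
2. *Hard budgets*: a mixed strategy must respect each of $d$ budgets almost surely.

Our aim is to solve these games exactly, under a condition that does not deteriorate with $d$.

**Prior work.** The standard approach first solves the *Lotto* game, where budgets hold only in expectation. It then couples the Lotto marginals so that the budgets hold almost surely.

- *One resource.* Explicit couplings go back to Gross and Wagner [9] and Roberson [20], and the general Lotto game was solved in [13]. Perchet, Rigollet and Le Gouic [18] recognized the coupling step as a question of *joint mixability* [26]. They showed that the Lotto marginals can be coupled exactly when no single bid exceeds the budget, and they computed approximate couplings by Sinkhorn iterations. For symmetric values, Bichler and Ghosh [4] have since given an approximation scheme for all parameters, and exact equilibria in linear time for balanced ones.
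- *Several resources.* The discrete zero-sum game can be solved by a linear program whose size is exponential in $d$ [3]. Some Lotto games with several resources are solved in [17], with budgets in expectation. We know of no general solution for the continuous game with hard budgets.
- *Mixability of vectors.* The coupling step now requires random vectors with a constant sum. Wang [27, Section 2.5] notes how little is known about this problem. Available results treat particular laws, such as uniform laws on cubes [8] or on certain lattice slices [12]. The closest to ours concerns Gaussian marginals, where the problem is one of linear algebra and leverages below $1/2$ suffice [22].

**Our contributions.** Our main result, Theorem 4, is a joint mixability theorem for random vectors whose hypothesis involves neither their number nor their dimension. It applies to arbitrary bounded mixtures of uniform laws on segments, with atoms allowed. It yields exact equilibria of the multi-resource Blotto game (Theorem 5), a closed-form value (Corollary 6) and a polynomial algorithm (Theorem 13).

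The one-dimensional arguments do not extend to this setting. The reduction of [18] merges parallel segments, and in $\mathbb R^d$ no two segments need be parallel. Mixability of all one-dimensional projections is also insufficient, even with an arbitrarily large margin (Proposition 7).

We proceed by duality and rounding. Most battlefields are rounded to prescribed points. The others are kept in reserve and cancel the rounding error exactly. The rounding uses the signing principle behind the recent proof of the Komlós conjecture by Guo, Fang and Lu [10], in the form given by Karingula and Lovett [11]. A bound of Kadison–Singer type [16, 1] ensures that the reserve can move in every direction.

Our universal constant is large, and we have not optimized it. For $d=1$ we recover the condition of [18] only up to this constant, and games with dominant battlefields are not covered. For two resources and marginals without atoms, Appendix A gives an exact criterion. We leave open the best constant, and whether the logarithm can be removed from the algorithm.

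Section 2 describes the games and states the results. Section 3 proves the mixability theorem, and Section 4 makes the proof algorithmic. Technical proofs are in Appendix B.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\vee,\wedge$ for maximum and minimum. The Euclidean norm is $|\cdot|$ and the semidefinite order is $\preceq$. The variable $U$ is uniform on $[-1,1]$. For a vector $z$, set
$$\Lambda(z)=zz^\top/|z|,\qquad \Lambda(0)=0 .$$
This map is continuous, $\operatorname{tr}\Lambda(z)=|z|$, and $\Lambda(tz)=|t|\Lambda(z)$. The *zonotope* generated by vectors $z_l$ is $Z=\{\sum_l t_lz_l:|t_l|\le1\}$. We call it *$\kappa$-wide* if $\sum_l\Lambda(z_l)\succeq\kappa I$. It then contains the ball of radius $\kappa$, because $|\langle z,\theta\rangle|\ge\theta^\top\Lambda(z)\theta$ for every unit vector $\theta$.

## 2 Solutions for Blotto and Lotto games with several resources

### 2.1 The Blotto game

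Let $P\in\{A,B\}$ be a player and $\bar P$ her opponent. Player $P$ has budgets $T_P\in(0,\infty)^d$ and values $v_{P,i}>0$, with $\sum_iv_{P,i}=1$. On battlefield $i$, a bundle $x\in\mathbb R_+^d$ gives her the strength $\varphi_{P,i}(x)\ge0$.

Each *technology* $\varphi_{P,i}$ is continuous, concave, positively homogeneous of degree one, and not identically zero. Linear functions, minima of linear functions and Cobb–Douglas functions are examples. The classical game is $d=1$ and $\varphi_{P,i}(x)=x$.

The set of pure strategies is
$$\mathcal X_P=\Big\{(x_1,\dots,x_n)\in(\mathbb R_+^d)^n:\ \sum_i x_i\le T_P\text{ coordinatewise}\Big\},$$
and a mixed strategy is a random element of $\mathcal X_P$. The stronger player on battlefield $i$ wins it and receives her value for it. Our results hold for every rule that awards or splits tied battlefields. When $v_A=v_B$, the game is constant-sum and an equilibrium is a pair of optimal strategies.

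### 2.2 The associated Lotto game

In the Lotto game, the random bundles need only satisfy $\sum_i\mathbb E X_{P,i}\le T_P$. As with one resource [13], the solution is built from the laws
$$\mu_p=(1-p)\delta_0+p\,\mathsf{Unif}[0,1].$$
Its parameters come from a pair of mean allocations $\bar x_P\in\mathcal X_P$. For such a pair, define
$$m_i=\varphi_{A,i}(\bar x_{A,i})\vee\varphi_{B,i}(\bar x_{B,i}),\qquad p_{P,i}=\frac{\varphi_{P,i}(\bar x_{P,i})}{m_i},\qquad z_{P,i}=\frac{2\bar x_{P,i}}{p_{P,i}},$$
with $z_{P,i}=0$ if $p_{P,i}=0$. We call the pair a *Lotto solution* if all $m_i$ are positive and, for both players,
$$\bar x_P\in\operatorname*{argmax}_{x\in\mathcal X_P}\ \sum_i\frac{v_{P,i}\,p_{\bar P,i}}{m_i}\,\varphi_{P,i}(x_i).\tag{1}$$

**Proposition 1.** *A Lotto solution always exists. Given one, any two strategies with marginals*
$$X_{P,i}=W_{P,i}\,z_{P,i},\qquad W_{P,i}\sim\mu_{p_{P,i}},\tag{2}$$
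*form a Nash equilibrium of the Lotto game. The utility of $P$ is*
$$\mathcal U_P=\sum_iv_{P,i}\big(1-p_{\bar P,i}+\tfrac12p_{A,i}p_{B,i}\big).$$

The proof is a fixed-point argument, given in Appendix B.1.

### 2.3 From Lotto to Blotto

**Definition 2.** Integrable random vectors $X_1,\dots,X_n$ are *jointly mixable* if they admit a coupling under which $\sum_iX_i=\sum_i\mathbb EX_i$ almost surely. Such a coupling is a *joint mix*.

The next definition expresses that no battlefield dominates.

**Definition 3.** Vectors $z_1,\dots,z_n$ with weights $p_i\in[0,1]$ are *$K$-spread* if, in some linear coordinates on their span,
$$\max_i|z_i|\le1\qquad\text{and}\qquad\sum_ip_i\Lambda(z_i)\succeq KI.\tag{3}$$

This normalization goes back to Lewis [14]. For $d=1$ it reads $K\max_i|z_i|\le\sum_ip_i|z_i|$, and $K=2$ is the necessary and sufficient condition of [18]. In any dimension, it follows from the leverage bound
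$$z_i^\top G^{-1}z_i\le\frac1K\quad\text{for all }i,\qquad G=\sum_jp_jz_jz_j^\top,\tag{4}$$
where $G$ is assumed invertible on the span. Indeed, in the coordinates $\sqrt K\,G^{-1/2}z$ we have $|z_i|\le 1$, hence $\Lambda(z_i)\succeq z_iz_i^\top$, and $\sum_ip_iz_iz_i^\top=KI$.

We can now state the main result. Throughout, $K_0=6\cdot10^6$.

**Theorem 4.** *Let $X_1,\dots,X_n$ be random vectors in the unit ball of $\mathbb R^d$ of the form*
$$X_i=C_i+U_iD_i,$$
*where $(C_i,D_i)$ is any pair of random vectors and $U_i\sim\mathsf{Unif}[-1,1]$ is independent of it. If*
$$\sum_{i=1}^n\mathbb E\Lambda(D_i)\succeq K_0I,$$
*then $X_1,\dots,X_n$ are jointly mixable.*

The proof occupies Section 3. The consequence for the game is immediate.

**Theorem 5.** *Consider a Lotto solution such that, for each player, the vectors $z_{P,i}$ with weights $p_{P,i}$ are $K_0$-spread. Then the Blotto game has a Nash equilibrium with marginals (2) and utilities $\mathcal U_A,\mathcal U_B$.*

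*Proof.* Fix a player and use coordinates in which (3) holds. The vector $(2W_i-1)z_i$ has the form required by Theorem 4, with $(C_i,D_i)=(0,z_i)$ with probability $p_i$ and $(C_i,D_i)=(-z_i,0)$ otherwise. Hence the marginals (2) can be coupled so that
$$\sum_iX_{P,i}=\sum_i\mathbb EX_{P,i}\le T_P\quad\text{almost surely.}$$
Every Blotto deviation is also a Lotto deviation, so Proposition 1 concludes the proof. ∎

For Cobb–Douglas technologies, both the condition and the value can be read from the data of the game.

**Corollary 6.** *Suppose that the players share the values $v_i$ and the technologies $\varphi_i(x)=\prod_kx_k^{\alpha_{ik}}$, where each $\alpha_i$ is a probability vector. Let $r_i=\varphi_i(T_B)/\varphi_i(T_A)$. If the vectors $v_i\alpha_i$ with weights $r_i\wedge r_i^{-1}$ are $K_0$-spread, then both players have optimal strategies, and the value for $B$ is*
$$\sum_{i:\,r_i\le1}\frac{v_ir_i}{2}+\sum_{i:\,r_i>1}v_i\Big(1-\frac1{2r_i}\Big).$$

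The proof, in Appendix B.2, also gives the marginals explicitly.

As an example, take a connected bipartite graph with one resource per vertex and one battlefield per edge $\{k,l\}$, where strength is $\sqrt{x_kx_l}$. Let the values be equal and $T_B=rT_A$ with $r\le1$. Condition (4) then asks that every edge have effective resistance at most $r/K_0$. This holds on regular expanders whose degree is a large enough multiple of $1/r$, however many vertices they have.

The next proposition, proved in Appendix A, shows two ways in which the condition cannot be relaxed.

**Proposition 7.** *Let $W_i\sim\mu_{p_i}$ with $p_i>0$.*

1. *Suppose that $n\ge d$ and that any $d$ of the vectors $z_1,\dots,z_n\in\mathbb R^d_+$ are linearly independent. If the $W_iz_i$ are jointly mixable, then $\sum_ip_i\ge d+1$.*
2. *For every $K$, there are vectors $z_i$ with weights $p_i=1$ such that every one-dimensional projection is $K$-spread, but the $W_iz_i$ are not jointly mixable.*

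If all weights equal $p$ and the leverages are comparable to one another, then (4) holds once $np$ exceeds a constant multiple of $d$. For such families in general position, our condition is therefore necessary up to a constant factor.

## 3 A dimension-free proof of joint mixability

### 3.1 Reductions

Set $L=10^4$, so that $K_0>508L$.

*Finitely many segments.* The endpoints $C_i\pm D_i$ lie in the unit ball. Round them to a fine finite net of the ball. By continuity of $\Lambda$, the rounded variables satisfy $\sum_i\mathbb E\Lambda(D_i)\succeq508L\,I$. A weak limit of joint mixes on the ball is a joint mix. We may therefore assume that each $(C_i,D_i)$ takes finitely many values.

*Duality.* We use the classical dual form of mixability; see [27, Theorem 1]. Let $\mathcal C$ be the set of $n$-tuples of points of the ball with sum $\sum_i\mathbb EX_i$. The tuples of marginals of probability measures on $\mathcal C$ form a convex, weakly compact set. If the $X_i$ were not jointly mixable, the Hahn–Banach theorem would give continuous functions $f_i$ with
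$$\max_{x\in\mathcal C}\sum_if_i(x_i)<\sum_i\mathbb Ef_i(X_i).$$
Theorem 4 thus follows from the next statement.

**Proposition 8.** *In the setting of Theorem 4, suppose that each $(C_i,D_i)$ takes finitely many values and that $\sum_i\mathbb E\Lambda(D_i)\succeq508L\,I$. For any continuous functions $f_i$ on $\operatorname{supp}X_i$, there are random points $x_i\in\operatorname{supp}X_i$ such that*
$$\sum_ix_i=\sum_i\mathbb EX_i\ \text{ almost surely},\qquad\sum_i\mathbb Ef_i(x_i)\ge\sum_i\mathbb Ef_i(X_i).$$

### 3.2 Rounding

We need to balance vectors and matrices with the same signs.

**Lemma 9.** *Let $Z$ be a $6L$-wide zonotope and $\delta\in(0,1]$. Let $y_1,\dots,y_{2m}$ be vectors of norm at most $1$, and $Q_1,\dots,Q_{2m}$ positive semidefinite matrices of a common size with trace at most $1$. There are signs $\xi_j$, with $\xi_{2r}=-\xi_{2r-1}$ for all $r$, such that*
$$\sum_j\xi_jy_j\in\frac1{12}Z,\qquad\pm\sum_j\xi_jQ_j\preceq\delta\sum_jQ_j+\frac L\delta I.\tag{5}$$

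Akbas and Sra [1] obtain simultaneous bounds of this kind for coordinatewise and spectral constraints. We need an arbitrary zonotope, and give a complete proof in Appendix B.3. The rest of this section uses only (5) and $L\ge2$.

Repeated halving, as in [15], turns signs into couplings.

**Lemma 10.** *Let $Z$ be a $6L$-wide zonotope. For $i\in[n]$, let $\omega_i$ be a random variable with finitely many outcomes. Attach to each outcome a vector $y$ of norm at most $1$ and a matrix $Q\succeq0$ of trace at most $1$. The $\omega_i$ can be coupled so that, almost surely,*
$$\sum_i\big(y(\omega_i)-\mathbb Ey(\omega_i)\big)\in\frac16Z,\qquad\sum_iQ(\omega_i)\succeq\frac12\sum_i\mathbb EQ(\omega_i)-13L\,I.$$

*Proof.* Let $2^m$ be the least power of two that is at least the total number of outcomes. For each $i$, draw by systematic sampling a list of $2^m$ outcomes. The frequency of each outcome in the list then has the correct expectation, and differs from it by at most $2^{-m}$.

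We halve the lists $m$ times. When they have length $2^k$, let $u_k$ and $M_k$ be $2^{-k}$ times the sums of $y$ and of $Q$ over all entries of all lists. Initially,
$$\Big|u_m-\sum_i\mathbb Ey(\omega_i)\Big|\le1,\qquad M_m\succeq\sum_i\mathbb EQ(\omega_i)-I.$$

At level $k\ge1$, pair the entries within each list and apply Lemma 9 with $\delta_k=2^{-k/2}/5$. Toss one fair sign $\zeta$ and keep the entries with $\xi_j=\zeta$. Then $u_{k-1}=u_k+\zeta2^{-k}\sum_j\xi_jy_j$, and similarly for $M_{k-1}$. Hence
$$u_{k-1}-u_k\in\frac{2^{-k}}{12}Z,\qquad M_{k-1}\succeq(1-\delta_k)M_k-5L\,2^{-k/2}I.$$

Each entry survives each level with conditional probability $1/2$. The last entry of list $i$ therefore has the law of $\omega_i$. The first conclusion follows because $Z/12$ contains the unit ball. The second follows from $\sum_k\delta_k<1/2$ and $5\sum_k2^{-k/2}<12.1$. ∎

### 3.3 From rounding to an exact sum

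We now prove Proposition 8. Let $\Omega_i$ index the values $(C_\omega,D_\omega)$ of $(C_i,D_i)$, with probabilities $q_\omega$, and take the sets $\Omega_i$ disjoint. For $\omega\in\Omega_i$ and $t\in[-1,1]$, set
$$g_\omega(t)=f_i(C_\omega+tD_\omega),\qquad\bar g_\omega=\mathbb Eg_\omega(U).$$
Thus $\mathbb Ef_i(X_i)=\sum_{\omega\in\Omega_i}q_\omega\bar g_\omega$.

Let $\hat g_\omega$ be the least concave majorant of $g_\omega$. For each $t$, some law on at most two points has mean $t$ and gives $g_\omega$ the expectation $\hat g_\omega(t)$. We call it the *optimal pair at $t$*.

#### Step 1: splitting the indices

Apply Lemma 10 with $y=0$, where index $i$ chooses between the block matrices $\mathbb E\Lambda(D_i)\oplus0$ and $0\oplus\mathbb E\Lambda(D_i)$ with equal probabilities. Since $508/4-13=114$, any outcome gives a partition $[n]=\mathcal I\sqcup\mathcal J$ with
$$\sum_{i\in\mathcal I}\mathbb E\Lambda(D_i)\succeq114L\,I,\qquad\sum_{j\in\mathcal J}\mathbb E\Lambda(D_j)\succeq114L\,I.\tag{6}$$
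Fix one such partition, and let $\Omega_{\mathcal I},\Omega_{\mathcal J}$ be the corresponding unions of the sets $\Omega_i$.

#### Step 2: choosing a favorable drift

For $\omega\in\Omega_{\mathcal I}$, let $a_\omega$ be a supergradient of $\hat g_\omega$ at $0$. The function $t\mapsto\hat g_\omega(0)+a_\omega t-g_\omega(t)$ is nonnegative, and its mean under $U$ is $\hat g_\omega(0)-\bar g_\omega$. If $\tau$ has a density on $[-1,1]$ bounded by $3/2$, its mean under $\tau$ is at most three times as large. That is,
$$\mathbb Eg_\omega(\tau)\ge3\bar g_\omega-2\hat g_\omega(0)+a_\omega\mathbb E\tau.\tag{7}$$

For $\omega\in\Omega_{\mathcal J}$, let $a_\omega=3\,\mathbb E[Ug_\omega(U)]$. When $|t|\le1/3$, the function $s\mapsto(1+3ts)/2$ is a probability density on $[-1,1]$ with mean $t$. Hence
$$\hat g_\omega(t)\ge\bar g_\omega+a_\omega t\qquad\text{for }|t|\le1/3.\tag{8}$$

Rounding errors could make the linear terms in (7) and (8) negative. We prevent this with a drift whose total mean is zero. Put $w_\omega=q_\omega/3$ on $\Omega_{\mathcal I}$ and $w_\omega=q_\omega$ on $\Omega_{\mathcal J}$. Let $\lambda\in\mathbb R^d$ minimize
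$$\sum_\omega w_\omega\,|a_\omega-\langle\lambda,D_\omega\rangle|.$$
Subtracting $\langle\lambda,\cdot\rangle$ from every $f_i$ leaves the claim unchanged and replaces $a_\omega$ by $a_\omega-\langle\lambda,D_\omega\rangle$. We may thus assume that $\lambda=0$. The optimality condition gives numbers $\sigma_\omega\in[-1,1]$ with $\sigma_\omega a_\omega=|a_\omega|$ and
$$\sum_\omega w_\omega\sigma_\omega D_\omega=0.\tag{9}$$
In particular,
$$a_\omega\,(\sigma_\omega/6+e)\ge0\qquad\text{whenever }|e|\le1/6.\tag{10}$$

#### Step 3: rounding the first group

Each $i\in\mathcal I$ draws a segment $\omega_i=\omega$ with probability $q_\omega$, and then draws a role.

- With probability $1/3$, it joins the *reserve* $\mathcal R$. We set $y_i=C_\omega+\sigma_\omega D_\omega/6$ and $Q_i=\Lambda(D_\omega)$.
- With probability $2/3$, it draws $\tau$ from the optimal pair at $0$. We set $y_i=C_\omega+\tau D_\omega$ and $Q_i=0$.

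Couple these draws by Lemma 10, using the zonotope generated by $q_\omega D_\omega$, $\omega\in\Omega_{\mathcal J}$. It is $6L$-wide by (6).

Since $114/6-13=6$, the zonotope $Z_{\mathcal R}$ generated by $D_{\omega_i}$, $i\in\mathcal R$, is almost surely $6L$-wide. Moreover, there are numbers $e_\omega\in[-1/6,1/6]$, depending on the outcome, such that
$$\sum_{i\in\mathcal I}(y_i-\mathbb Ey_i)+\sum_{\omega\in\Omega_{\mathcal J}}q_\omega e_\omega D_\omega=0.$$
Set $t_\omega=\sigma_\omega/6+e_\omega$. We have $\mathbb Ey_i=\mathbb EX_i+\frac16\sum_{\omega\in\Omega_i}w_\omega\sigma_\omega D_\omega$, so (9) gives
$$\sum_{i\in\mathcal I}y_i+\sum_{\omega\in\Omega_{\mathcal J}}q_\omega(C_\omega+t_\omega D_\omega)=\sum_{i=1}^n\mathbb EX_i.\tag{11}$$

#### Step 4: rounding the second group

Condition on Step 3. Each $j\in\mathcal J$ draws $\omega\in\Omega_j$ with probability $q_\omega$, draws $\tau$ from the optimal pair at $t_\omega$, and sets $x_j=C_\omega+\tau D_\omega$. By (8) and (10),
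$$\mathbb E[f_j(x_j)\mid\text{Step 3}]=\sum_{\omega\in\Omega_j}q_\omega\hat g_\omega(t_\omega)\ge\mathbb Ef_j(X_j).\tag{12}$$

Couple these draws by Lemma 10, using $Z_{\mathcal R}$ and $Q=0$. By (11), there are numbers $e_i\in[-1/6,1/6]$, $i\in\mathcal R$, such that
$$\sum_{i\in\mathcal I}y_i+\sum_{i\in\mathcal R}e_iD_{\omega_i}+\sum_{j\in\mathcal J}x_j=\sum_{i=1}^n\mathbb EX_i.\tag{13}$$

#### Step 5: smoothing the reserve

Lemma 10, applied to the fair choices $\pm D_{\omega_i}$, gives signs $\xi_i$ with $\sum_{i\in\mathcal R}\xi_iD_{\omega_i}\in Z_{\mathcal R}/6$. Write this sum as $\sum_{i\in\mathcal R}e_i'D_{\omega_i}$ with $|e_i'|\le1/6$, and put $h_i=(\xi_i-e_i')/2$. Then
$$\sum_{i\in\mathcal R}h_iD_{\omega_i}=0,\qquad\frac5{12}\le|h_i|\le\frac7{12}.$$

Take $U$ independent of all previous draws. Set $x_i=y_i$ for $i\in\mathcal I\setminus\mathcal R$. For $i\in\mathcal R$, set
$$x_i=C_{\omega_i}+\tau_iD_{\omega_i},\qquad\tau_i=\sigma_{\omega_i}/6+e_i+Uh_i.$$
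By (13), $\sum_ix_i=\sum_i\mathbb EX_i$ almost surely.

Given the previous draws, $\tau_i$ is uniform on a subinterval of $[-1,1]$. Its density is at most $6/5$ and its mean is $\sigma_{\omega_i}/6+e_i$. By (7) and (10), every $i\in\mathcal I$ therefore satisfies
$$\mathbb Ef_i(x_i)\ge\sum_{\omega\in\Omega_i}q_\omega\Big[\frac23\hat g_\omega(0)+\frac13\big(3\bar g_\omega-2\hat g_\omega(0)\big)\Big]=\mathbb Ef_i(X_i).$$
Together with (12), this proves Proposition 8, and hence Theorem 4. ∎

## 4 Approximation errors and computational complexity

Two parts of the proof are not constructive: Lemma 9 and the Hahn–Banach theorem. We replace them in turn. We say that a procedure has *polynomial cost* if it uses an expected polynomial number of real arithmetic operations, square roots, random draws and linear programs of polynomial size.

### 4.1 Computing the signs

Call a random vector $u$ *subgaussian* if $\mathbb Ee^{\langle\theta,u\rangle}\le e^{c|\theta|^2}$ for all $\theta$, with $c$ universal. We use two known results.

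- For vectors $b_r$ of norm at most $1$, the Gram–Schmidt walk [2] produces in polynomial time random signs $s_r$ such that $\sum_rs_rb_r$ is subgaussian.
- If $s$ is subgaussian and the $H_r$ are symmetric $k\times k$ matrices, then
$$\mathbb E\Big\|\sum_rs_rH_r\Big\|=O\big(\sqrt{\log 2k}\big)\,\Big\|\sum_rH_r^2\Big\|^{1/2}.$$
This combines Talagrand's comparison inequality [25, Section 8.6] with the bound for Gaussian matrix series [24, Theorem 4.1.1].

**Lemma 11.** *Suppose that $Z$ has at most $n$ generators and the matrices have size at most $2n$. Then Lemma 9 holds with $L=C\log(2n)$, for a universal constant $C$, and the signs can be found at polynomial cost.*

*Proof.* Run the walk on the vectors $(y_{2r-1}-y_{2r},\mathbf e_r)/\sqrt5$, where $(\mathbf e_r)$ is the standard basis. Set $\xi_{2r-1}=s_r=-\xi_{2r}$. Both $u=\sum_j\xi_jy_j$ and $s$ are subgaussian.

Let $z_l$ be the nonzero generators of $Z$, and $G=\sum_l\Lambda(z_l)$. Then $u=\sum_lt_lz_l$ with $t_l=\langle G^{-1}z_l/|z_l|,u\rangle$. Since $G\succeq6L\,I$,
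$$\mathbb E\max_l|t_l|=O\big(\sqrt{\log 2n}/L\big).$$

Next put $M=\delta\sum_jQ_j+(L/\delta)I$ and $\tilde Q_j=M^{-1/2}Q_jM^{-1/2}$. We have $\|\tilde Q_j\|\le\delta/L$ and $\sum_j\tilde Q_j\preceq I/\delta$. Hence
$$\sum_r(\tilde Q_{2r-1}-\tilde Q_{2r})^2\preceq2\sum_j\tilde Q_j^2\preceq\frac2LI,\qquad\text{so}\qquad\mathbb E\Big\|\sum_j\xi_j\tilde Q_j\Big\|=O\big(\sqrt{\log(2n)/L}\big).$$

For large $C$, Markov's inequality gives $\max_l|t_l|\le1/12$ and $\|\sum_j\xi_j\tilde Q_j\|\le1$ with probability at least $1/2$. These bounds imply (5). We test them and repeat until they hold. ∎

### 4.2 Matching the marginals

Write $F_p(w)=1-p+pw$ for $w\ge0$. On $[0,1]$, this is the distribution function of $\mu_p$.

**Lemma 12.** *Let $z_i,p_i$ be the Lotto data of one player, given in coordinates where (3) holds with $K=508\,C\log(2n)$. For any integer $N\ge1$, we can compute a list of $2nN^3$ points $w\in[0,1]^n$, each satisfying $\sum_iw_iz_i=\frac12\sum_ip_iz_i$. A uniform draw $\tilde W$ from the list satisfies*
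$$|\mathbb E\tilde W_i-p_i/2|\le1/N,\qquad\mathbb P(\tilde W_i\le w)\le F_{p_i}(w)+3/N\quad\text{for all }w\ge0.\tag{14}$$
*The cost is polynomial in $n$, $d$ and $N$.*

*Proof.* Set $w_i=0$ when $p_i=0$. On the other battlefields, encode the marginals as in the proof of Theorem 5. The ambient space has dimension at most $n$.

For piecewise linear $f_i$, the proof of Proposition 8 is now a sampler of polynomial cost. Indeed, each index has at most six outcomes in each use of Lemma 10, and the signs come from Lemma 11. The optimal pairs come from planar convex hulls. The numbers $\lambda,\sigma,e,e'$ come from linear programs.

We combine this sampler with Blackwell's approachability argument [5]. For $k\in[N]$, let $\chi_k(w)=0\vee((k-Nw)\wedge1)$. Define $\Phi(w)\in[-1,1]^{nN}$ by
$$\Phi(w)_{ik}=\chi_k(w_i)-\int\chi_k\,d\mu_{p_i}.$$

Start from $S_0=0$. The function $w\mapsto-\langle S_t,\Phi(w)\rangle$ is a sum of piecewise linear functions of the $w_i$, each centered under $\mu_{p_i}$. The sampler thus returns a point $w^{t+1}$ that satisfies the linear constraint and
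$$\mathbb E\big[\langle S_t,\Phi(w^{t+1})\rangle\mid S_t\big]\le0.$$
Put $S_{t+1}=S_t+\Phi(w^{t+1})$. Then $\mathbb E|S_t|^2\le nNt$. At $t=2nN^3$ we have $|S_t/t|\le1/N$ with probability at least $1/2$. We restart until this occurs, and output $w^1,\dots,w^t$.

The first bound in (14) follows from $\sum_k\chi_k(w)=N(1-w)$. The second is trivial for $w>1-1/N$. Otherwise, choose $k$ with $w\le(k-1)/N<w+1/N$. Then
$$\mathbb P(\tilde W_i\le w)\le\mathbb E\chi_k(\tilde W_i)\le F_{p_i}(k/N)+1/N\le F_{p_i}(w)+3/N.\qquad∎$$

### 4.3 From approximate marginals to approximate equilibria

**Theorem 13.** *Suppose that we are given a Lotto solution and, for each player, coordinates in which (3) holds with $K=508\,C\log(2n)$. Then an $\varepsilon$-Nash equilibrium of the Blotto game can be computed at a cost polynomial in $n$, $d$ and $1/\varepsilon$. Each strategy is uniform on a list of $O(n/\varepsilon^3)$ allocations, all of which respect every budget. For symmetric values, both strategies are $\varepsilon$-optimal.*

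The coordinates are explicit under (4), and the Lotto solution is explicit in the setting of Corollary 6.

*Proof.* Apply Lemma 12 to each player with $N=\lceil7/\varepsilon\rceil$, and let $P$ play $(\tilde W_{P,i}z_{P,i})_i$. Her strength on battlefield $i$ is $2m_i\tilde W_{P,i}$. By (14) and (1), a deviation $x\in\mathcal X_P$ earns at most
$$\sum_iv_{P,i}\,F_{p_{\bar P,i}}\Big(\frac{\varphi_{P,i}(x_i)}{2m_i}\Big)+\frac3N\le\mathcal U_P+\frac3N.$$
Without deviating, $P$ wins battlefield $i$ with probability at least
$$1-\mathbb P(\tilde W_{P,i}\le\tilde W_{\bar P,i})\ge1-F_{p_{P,i}}(p_{\bar P,i}/2)-\frac4N=1-p_{\bar P,i}+\frac12p_{A,i}p_{B,i}-\frac4N.$$
The equality uses $(1-p_{A,i})(1-p_{B,i})=0$. She therefore earns at least $\mathcal U_P-4/N$, and gains at most $7/N$ by deviating. For symmetric values $\mathcal U_A+\mathcal U_B=1$, so the first display also gives $\varepsilon$-optimality. ∎

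## A Sharpness and the case of two resources

*Proof of Proposition 7.* (1) In a joint mix, $\sum_iW_iz_i$ is a nonzero constant, so $S=\{i:W_i\neq0\}$ is nonempty. For each possible $S$ with $|S|\le d$, this constant determines $(W_i)_{i\in S}$. Since $\mu_p$ has no atom outside $0$, such an $S$ has probability zero. Hence $\sum_ip_i=\mathbb E|S|\ge d+1$.

(2) Let $d$ be a power of two, and let $(\mathbf h_i)$ be an orthonormal basis with entries $\pm d^{-1/2}$. Take the $2d$ vectors $\mathbf e_i$ and $2\mathbf h_i$. For every $\theta$,
$$|\theta_i|\le\frac1{2\sqrt d}\sum_j|\langle\theta,2\mathbf h_j\rangle|,\qquad|\langle\theta,2\mathbf h_i\rangle|\le\frac2{\sqrt d}\sum_j|\theta_j|.$$
Every projection is thus $(\sqrt d/2)$-spread. A joint mix would give variables $U_i,U_i'$, all uniform on $[-1,1]$, with $\sum_iU_i\mathbf e_i=-2\sum_iU_i'\mathbf h_i$. Taking expected squared norms gives $d/3=4d/3$, a contradiction. ∎

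For two resources and marginals without atoms, mixability is exactly a semidefinite feasibility problem.

**Proposition 14.** *Let $z_1,\dots,z_n\in\mathbb R^2$ be nonzero and $W_i\sim\mathsf{Unif}[0,1]$. The $W_iz_i$ are jointly mixable if and only if some matrix $R\succeq0$ with unit diagonal satisfies $\sum_{i,j}R_{ij}\langle z_i,z_j\rangle=0$.*

*Proof.* For necessity, take the correlation matrix of a joint mix. For sufficiency we use a second-order argument in the style of [7]. Choose unit vectors $u_i\in\mathbb R^3$ that minimize the Frobenius norm of $S=\sum_iz_iu_i^\top$, and suppose that $S\ne0$.

We first arrange that all $u_i$ lie in one plane. By first-order optimality, $S^\top z_i$ is a multiple of $u_i$. If $S$ has rank two, every $u_i$ therefore lies in the range of $S^\top$, which is a plane.

If $S$ has rank one, the range of $S^\top$ is a line. It contains $u_i$ unless $z_i=t_iz$, where $z$ spans $\ker S^\top$. Choose a plane containing this line and the vector $\sum t_iu_i$, summed over these exceptional indices. A polygonal chain can be flattened, one triangle at a time, without changing its edge lengths or the distance between its ends. We can thus move the exceptional $u_i$ into the plane without changing $S$.

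Let $\nu$ be a unit normal to the plane. For $\eta\in\mathbb R^n$, replace $u_i$ by $\cos(t\eta_i)u_i+\sin(t\eta_i)\nu$. Then $\|S\|_F^2$ changes by
$$t^2\Big(\Big|\sum_i\eta_iz_i\Big|^2-\sum_i\eta_i^2\,z_i^\top Su_i\Big)+O(t^3).$$
By minimality, the coefficient of $t^2$ is nonnegative. Its average over $\eta\sim\mathcal N(0,R)$ is $-\|S\|_F^2<0$, a contradiction.

Hence $S=0$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^3$, and set $W_i=(1+\langle u_i,\theta\rangle)/2$. Each $W_i$ is uniform by Archimedes' theorem, as in the classical construction of [9], and $\sum_iW_iz_i$ is constant. ∎

## B Omitted proofs

### B.1 Proof of Proposition 1

For $a\ge0$ and $b>0$, let $\Pi(a,b)=a/(2b)$ if $a\le b$, and $\Pi(a,b)=1-b/(2a)$ otherwise. As a function of $a$, it is increasing and concave, vanishes at $0$, and has derivative $b/(2(a\vee b)^2)$.

For $\delta>0$, consider the game on $\mathcal X_A\times\mathcal X_B$ with payoffs
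$$\sum_iv_{P,i}\,\Pi\big(\varphi_{P,i}(x_{P,i})+\delta,\ \varphi_{\bar P,i}(x_{\bar P,i})+\delta\big).$$
These are continuous and concave in each player's own strategy, so the game has a pure equilibrium $x^\delta$ [21]. Let $\bar x$ be a limit of $x^\delta$ along a sequence $\delta\to0$.

Suppose that $m_i=0$. Along a subsequence, the same player $P$ has $\Pi\le1/2$ on battlefield $i$. Let her multiply all her bundles by $1-t$ and add $tT_P$ to battlefield $i$, with $t=v_{P,i}/4$. By concavity she loses at most $t$ on the other battlefields. On battlefield $i$ her strength is at least $t\varphi_{P,i}(T_P)>0$, so there $\Pi\to1$. Her net gain is at least $v_{P,i}/4-o(1)$, a contradiction. Thus all $m_i$ are positive.

Now move $x_P^\delta$ towards any $x\in\mathcal X_P$. Optimality and the concavity of $\varphi_{P,i}$ give
$$\sum_iv_{P,i}\,\partial_a\Pi\cdot\big(\varphi_{P,i}(x_i)-\varphi_{P,i}(x^\delta_{P,i})\big)\le0,$$
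where the derivative is taken at the equilibrium arguments on battlefield $i$. It tends to $p_{\bar P,i}/(2m_i)$, which proves (1).

Under (2), the strength of $\bar P$ on battlefield $i$ is $2m_iW_{\bar P,i}$. A strength $s$ wins against it with probability at most $1-p_{\bar P,i}+p_{\bar P,i}\,s/(2m_i)$. By Jensen's inequality and (1), no Lotto strategy earns more than $\mathcal U_P$. Strategy (2) attains this bound. Indeed, $W_{P,i}\le1$, and ties have probability zero because $p_{A,i}\vee p_{B,i}=1$. ∎

### B.2 Proof of Corollary 6

Discard any resource that no battlefield uses. Set
$$q_i=r_i\wedge r_i^{-1},\qquad\beta_k=\sum_iv_iq_i\alpha_{ik},\qquad\bar x_{P,i,k}=T_{P,k}\,\frac{v_iq_i\alpha_{ik}}{\beta_k}.$$
The ratio of the two strengths on battlefield $i$ is $r_i$. Hence $p_{A,i}=1\wedge r_i^{-1}$, $p_{B,i}=1\wedge r_i$ and $p_{A,i}p_{B,i}=q_i$. By the inequality of arithmetic and geometric means, the objective in (1) satisfies
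$$\sum_iv_iq_i\frac{\varphi_i(x_i)}{\varphi_i(\bar x_{P,i})}\le\sum_iv_iq_i\sum_{k:\,\alpha_{ik}>0}\alpha_{ik}\frac{x_{ik}}{\bar x_{P,i,k}}\le\sum_k\beta_k,$$
with equality at $\bar x_P$. So $\bar x$ is a Lotto solution.

Up to an invertible diagonal map, $z_{P,i}$ equals $p_{\bar P,i}v_i\alpha_i$. In the coordinates given by the hypothesis, these vectors have norm at most $1$, and
$$\sum_ip_{P,i}\Lambda(p_{\bar P,i}v_i\alpha_i)=\sum_iq_i\Lambda(v_i\alpha_i)\succeq K_0I.$$
Theorem 5 applies, and the stated value is $\mathcal U_B$. ∎

### B.3 Proof of Lemma 9

For a probability density $\rho$, write $\Delta_\rho(h)=\|\rho(\cdot+h)-\rho\|_1$. This quantity is subadditive in $h$ and over the factors of a product density. When $\rho$ is continuously differentiable,
$$\Delta_\rho(h)\le\int|\langle h,\nabla\rho\rangle|\le\big(\mathbb E_\rho\langle h,\nabla\log\rho\rangle^2\big)^{1/2}.\tag{15}$$

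The first ingredient is [11, Lemma 1.4], which builds on [10]. We reproduce its proof because we need it for densities.

**Lemma 15.** *Let $\rho$ be a probability density with mean $\bar u$, and suppose that $\Delta_\rho(6b_r)\le2/3$ for $r\in[m]$. Then there are signs $s_r$ with $\bar u+\sum_rs_rb_r\in\operatorname{conv}\{\rho>0\}$.*

*Proof.* We use induction on $m$. We allow $\rho$ to have additional coordinates in $\{0,1\}$, equipped with counting measure, on which all $b_r$ vanish. For $m=0$, the mean of a law lies in the convex hull of any set that carries it.

For $m\ge1$, put $b=b_m$ and define a density with one more binary coordinate:
$$\rho'(u,0)=\frac{\rho(u+3b)\vee\rho(u-3b)}2,\qquad\rho'(u,1)=\frac{\rho(u+3b)\wedge\rho(u-3b)}2.$$
Its mean is $(\bar u,\beta)$, where $\beta=\frac12-\frac14\Delta_\rho(6b)\ge\frac13$. Sorting two numbers does not increase $\ell_1$ distances, so $\Delta_{\rho'}(6b_r)\le2/3$.

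By induction, there are signs such that, with $u=\bar u+\sum_{r<m}s_rb_r$, the point $(u,\beta)$ is a convex combination of points $(u_k,c_k)$ where $\rho'>0$. If $c_k=0$, at least one of $u_k\pm3b$ lies in $\{\rho>0\}$. If $c_k=1$, both do, and these points have total weight $\beta$.

Hence there is $a$ with $|a|\le1-\beta\le2/3$ such that $u+3tb\in\operatorname{conv}\{\rho>0\}$ for all $t\in[a-\beta,a+\beta]$. This interval contains $1/3$ or $-1/3$. ∎

The second ingredient is a density on a zonotope. For a cube it reduces to a product of squared cosines; compare [23, 10]. See [19] for vector balancing in zonotopes, and [28] for densities of bounded Fisher information on general symmetric bodies.

**Lemma 16.** *A $\kappa$-wide zonotope $Z$ carries an even probability density $\rho$ with $\Delta_\rho(h)\le\pi|h|/\kappa$ for all $h$.*

*Proof.* By scaling, take $\kappa=1$. Let $z_l$ be the nonzero generators, $\theta_l=z_l/|z_l|$ and $G=\sum_l\Lambda(z_l)\succeq I$. Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\frac2\pi\arctan(s/\pi)$. Then $\psi(s)\le|s|$ and $1/\psi''(s)=(\pi^2+s^2)/2$. For $\eta\ge0$, let $V_\eta$ be the Legendre transform of
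$$\Psi_\eta(\lambda)=\sum_l|z_l|\,\psi(\langle\lambda,\theta_l\rangle)+\frac\eta2|\lambda|^2.$$

For $\eta>0$, the function $V_\eta$ is smooth, even and strongly convex, with bounded Hessian. Let $u$ have density $\rho_\eta\propto e^{-V_\eta}$, and put $\lambda=\nabla V_\eta(u)$. With $c_l=\psi''(\langle\lambda,\theta_l\rangle)$, define
$$H=\sum_lc_l\Lambda(z_l),\qquad H'=\sum_lc_l^{-1}\Lambda(z_l).$$
The block matrix $\begin{pmatrix}H&G\\G&H'\end{pmatrix}$ is a sum of positive semidefinite matrices. Taking a Schur complement gives $H^{-1}\preceq G^{-1}H'G^{-1}$.

Let $\Sigma=\mathbb E\lambda\lambda^\top$, which is finite. Then $\mathbb EH'\preceq\frac12(\pi^2+\|\Sigma\|)G$. Integration by parts gives
$$\Sigma=\mathbb E\nabla^2V_\eta(u)=\mathbb E(H+\eta I)^{-1}\preceq G^{-1}(\mathbb EH')G^{-1}\preceq\frac{\pi^2+\|\Sigma\|}2\,I.$$
Hence $\|\Sigma\|\le\pi^2$, and (15) yields $\Delta_{\rho_\eta}(h)\le\pi|h|$.

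As $\eta\downarrow0$, we have $V_\eta\uparrow V_0$. The function $V_0$ is finite near the origin, because $\Psi_0$ grows at least linearly. It is infinite outside $Z$, because $\Psi_0$ is at most the support function of $Z$. By dominated convergence, $\rho_\eta$ converges in $L^1$ to the required density. ∎

The third ingredient handles the matrices. Gaussian densities weighted by a determinant were used for this purpose by Akbas and Sra [1]. A one-sided weight allows a short proof by integration by parts.

**Lemma 17.** *Let $Q_j\succeq0$ have trace at most $1$, let $\delta\in(0,1]$ and $L=10^4$, and set*
$$M(t)=\frac L\delta I+\sum_jt_jQ_j.$$
*There is a probability density $\rho$ on $\{t:M(t)\succ0\}$ such that $0\le\mathbb Et_j\le\delta$ and $\Delta_\rho(\mathbf e_j)\le1/40$ for all $j$.*

*Proof.* On this convex set, take $\rho\propto(\det M)^4e^{-2|t|^2/L}$. With $\ell_j=\operatorname{tr}(M^{-1}Q_j)\ge0$, we have $\partial_j\log\rho=4\ell_j-4t_j/L$.

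Let $F$ be a polynomial in $t$ and the entries of $M^{-1}$, of degree at most two in the latter. Then $F\rho$ vanishes on the boundary and has Gaussian decay, so
$$\mathbb E\,\partial_jF=\mathbb E\big[F\,(4t_j/L-4\ell_j)\big].\tag{16}$$

Fix a unit vector $\theta$, and put $a=M^{-1}\theta$ and $F_j=a^\top Q_ja\ge0$. Then
$$\partial_jF_j=-2a^\top Q_jM^{-1}Q_ja\ge-2\ell_jF_j.$$
By (16), $\mathbb E[t_jF_j]\ge\frac L2\mathbb E[\ell_jF_j]\ge0$. Summing over $j$ gives
$$0\le\mathbb E\,a^\top\Big(M-\frac L\delta I\Big)a=\mathbb E\langle\theta,a\rangle-\frac L\delta\,\mathbb E|a|^2.$$
By Cauchy–Schwarz, $\mathbb E(\theta^\top M^{-1}\theta)^2\le\mathbb E|a|^2\le(\delta/L)^2$. Since $\operatorname{tr}Q_j\le1$, the spectral decomposition of $Q_j$ then gives $\mathbb E\ell_j^2\le(\delta/L)^2$.

Taking $F=1$ in (16) shows that $\mathbb Et_j=L\,\mathbb E\ell_j\in[0,\delta]$. Taking $F=\partial_j\log\rho$ shows that
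$$\mathbb E(\partial_j\log\rho)^2=\frac4L+4\,\mathbb E\operatorname{tr}\big[(M^{-1}Q_j)^2\big]\le\frac4L+4\,\mathbb E\ell_j^2\le\frac4L+\frac4{L^2}\le\frac1{40^2}.$$
We conclude by (15). ∎

*Proof of Lemma 9.* Let $\rho$ be the product of three densities: the density of Lemma 16 on $Z/12$, which is $(L/2)$-wide, and two copies of the density of Lemma 17. Its mean is $(0,\bar t,\bar t)$, with $0\le\bar t_j\le\delta$. For $r\in[m]$, let
$$b_r=\big(y_{2r-1}-y_{2r},\ \ \mathbf e_{2r-1}-\mathbf e_{2r},\ \ \mathbf e_{2r}-\mathbf e_{2r-1}\big).$$
By subadditivity,
$$\Delta_\rho(6b_r)\le\frac{24\pi}L+\frac{24}{40}<\frac23.$$
Take the signs $s_r$ of Lemma 15, and set $\xi_{2r-1}=s_r=-\xi_{2r}$. The three densities live on convex sets, so
$$\sum_j\xi_jy_j\in\frac1{12}Z,\qquad\frac L\delta I+\sum_j(\bar t_j\pm\xi_j)Q_j\succ0.$$
Since $\bar t_j\le\delta$, this proves (5). ∎
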